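\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\mulp}{\mu\mathcal{L}_P}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\AG}{\mathsf{AG}\,}

\title{Slot Spectra of Artifact-Centric Systems:\\ The Cost of Bounding Instances over Equality Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Slot Spectra of Artifact-Centric Systems}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A Guard-Stage-Milestone (GSM) model becomes verifiable once each artifact type is given a finite number of slots, with creation waiting for a free one. We ask how the verdict can depend on these numbers, and what it costs to compute. Fix an information model with nullable references and with data compared only for equality, and let $g(\N)$ count its non-isomorphic snapshots under the allocation $\N$. Consider GSM models built from finitely many disjoint copies of it and one controller artifact. We prove that the sets of allocations under which such a model satisfies a fixed first-order $\mu$-calculus property are exactly those decidable in time polynomial in $g(\N)$. For CTL they are exactly those decidable in nondeterministic space $O(\log g(\N))$. Symmetry reduction is therefore optimal for these models up to a polynomial, unconditionally, for every such information model and all but finitely many allocations. When every type has $N$ slots, $\log g$ can be read off the reference graph. Its order is $\log N$, $N^{k/(k+1)}$, $N/(\log^{(j)}N)^{1/k}$, $N$, or $N\log N$.
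\end{abstract}
\centerline{\small\textbf{Keywords:} artifact-centric systems, guard-stage-milestone, spectra, symmetry reduction}

\section{Introduction}

Artifact-centric notations such as Guard-Stage-Milestone (GSM) \cite{DHV} describe a process through the business objects that it creates, links and destroys. These objects can accumulate without limit, which makes verification undecidable. The usual remedy is to bound the size of each state. Rich first-order temporal logics, such as $\mulp$, can then be checked on a finite abstraction of exponential size \cite{DCDS,BLP,CDMP}.

Solomakhin, Montali, Tessaris and De Masellis \cite{SMTD} turn this remedy into a modeling guideline. The modeler allocates $N_A$ slots to each artifact type $A$, and a task that would create an instance waits until a slot is free. Any allocation makes verification decidable, at a cost that they bound by an exponential in the total number of slots.

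This leaves two issues open. First, the verdict now concerns the model together with an allocation, and it is not clear how it may vary with the latter. We call the set of allocations under which a property holds its \emph{slot spectrum}. Second, the exponential bound treats all slots alike. Yet $N$ unrelated instances are only a counter, while $N$ linked instances can be a Turing tape. Hardness results for a whole formalism \cite{DLP} do not tell what a given information model and a given allocation cost.

In this work we settle both issues for information models with nullable references and with data compared only for equality. Let $g(\N)$ be the number of snapshots, up to isomorphism, that fit the allocation $\N$. We consider models consisting of finitely many disjoint copies of the information model and one controller artifact. Their slot spectra for $\mulp$ are exactly the sets decidable in time $g(\N)^{O(1)}$. Their slot spectra for CTL are exactly the sets decidable in nondeterministic space $O(\log g(\N))$ (Theorem~\ref{thm:spectra}). For one such model, every verification algorithm needs more than $g(\N)$ steps on all but finitely many allocations (Corollary~\ref{cor:optimal}).

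The main step is to show that a controller can use a constant fraction of the $\log g(\N)$ bits carried by a snapshot as ordinary memory (Theorem~\ref{thm:memory}). The difficulty is that instances are unordered and that the $N_A$ may have unrelated magnitudes. We cannot add a flag to the instances, nor even one slot to each type, since either change can increase $g$ superpolynomially (Example~\ref{ex:slot}).

Section~\ref{sec:gsm} introduces allocations and spectra. Section~\ref{sec:forests} translates snapshots into coloured forests, and Section~\ref{sec:memory} uses these forests as memory. Section~\ref{sec:spectra} characterizes the spectra and determines the order of $\log g$ for uniform allocations. Related work is discussed last.

\section{Instance-Bounded GSM Models}
\label{sec:gsm}

An \emph{information model} $\I$ has finitely many \emph{types}, divided into \emph{artifact types} (at least one) and \emph{data types}. Each type has its own countably infinite domain of identifiers or values. An artifact type $A$ has a finite nonempty set $Q_A$ of \emph{local states}, which accounts for its status attributes and enumerated attributes. It also has finitely many \emph{references} $f:A\to B$, where $B$ is any type. As in \cite{SMTD}, a nested tuple is regarded as an artifact with a reference to its parent. We write $t$ for the number of types plus the number of references.

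A \emph{snapshot} consists of finitely many instances of each artifact type. Each instance has a local state, and each of its references is null or points to an instance of the snapshot or a value of the appropriate type. The \emph{elements} of a snapshot are its instances and the values that they refer to. An isomorphism is a bijection of elements that preserves types, local states and references.

An \emph{allocation} $\N$ assigns a positive integer $N_A$ to each artifact type, and $|\N|=\sum_A N_A$. A snapshot \emph{fits} $\N$ if it has at most $N_A$ instances of each type $A$. We denote by $g(\N)$ the number of isomorphism classes of such snapshots, so that
\[
 g(\N)\ \ge\ \textstyle\prod_A (N_A+1)\ >\ |\N| .
\]
Algorithms receive $\N$ in unary. Logarithms are binary, and $\log^{(j)}$ is the $j$-fold iterate. Implicit constants may depend on the model and the property, but never on $\N$.

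\begin{example}
\label{ex:orders}
Take artifact types \emph{Item} and \emph{Order}, each with one local state, and a reference $\mathit{Item}\to\mathit{Order}$. Up to isomorphism, a snapshot is a multiset of order sizes together with a number of unassigned items. It is thus essentially an integer partition.
\end{example}

\subsection{Execution Semantics}

A GSM model $\G$ induces a transition system $\Upsilon_\G$ on snapshots, whose transitions are its business steps (B-steps) \cite{DHV,SMTD}. Sentries and updates are first-order, and they compare identifiers and values only for equality. Our upper bounds use only the following properties, which we require of every model. A B-step is determined by the current snapshot and an event with a payload of bounded length, which includes any new identifiers. It commutes with type-preserving renamings of identifiers and values. It is computable in logarithmic space.

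The \emph{instance-bounded} system $\Upsilon_\G[\N]$ is the restriction of $\Upsilon_\G$ to the snapshots that fit $\N$. This is how we formalize the waiting rule of \cite{SMTD}: a B-step that needs an unavailable slot is not taken, and other events can be processed in the meantime.

Properties are closed, constant-free formulae of $\mulp$ \cite{DCDS}. This logic is a fragment of the first-order $\mu$-calculus
\[
 \Phi ::= Q \mid \neg\Phi \mid \Phi\wedge\Phi \mid \exists x.\Phi \mid \langle-\rangle\Phi \mid Z \mid \mu Z.\Phi ,
\]
where $Q$ is a first-order query on the current snapshot. Our upper bound holds for the whole calculus, and our lower bounds use propositional formulae only. By CTL we mean the usual fragment, with closed queries as atoms.

\subsection{Slot Spectra}

A GSM model is \emph{over} $\I$ if its information model consists of finitely many disjoint copies of $\I$, data types included, and one further artifact type, the \emph{controller}. The controller may have references to the types of all copies. We call these its \emph{registers}. Under $\N$, each copy of $A$ has $N_A$ slots and the controller has one. Every GSM model is a model over its own information model, with an idle controller.

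A snapshot of a model over $\I$ is given by the snapshots of the copies, a local state, and boundedly many marked elements. Hence
\begin{equation}
\label{eq:copies}
\text{a model over $\I$ has at most $g(\N)^{O(1)}$ non-isomorphic snapshots that fit $\N$.}
\end{equation}

\begin{definition}
The \emph{slot spectrum} of a model $\G$ over $\I$ and a property $\Phi$ is the set of allocations $\N$ such that the initial snapshot of $\G$ fits $\N$ and $\Upsilon_\G[\N]\models\Phi$.
\end{definition}

\section{Translation into Coloured Forests}
\label{sec:forests}

A \emph{plan} $P$ is a rooted tree of at most $t$ types, with a \emph{capacity} $n_X\ge1$ and a finite nonempty set of \emph{colours} for each type $X$. A \emph{$P$-forest} is an unordered forest whose nodes carry a type and a colour of that type. Its roots have the root type of $P$. The parent of any other node of type $X$ has the parent type of $X$. There are at most $n_X$ nodes of type $X$. We write $\#P$ for the number of $P$-forests up to isomorphism.

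\begin{lemma}
\label{lem:shrink}
Let $c\ge1$ be a constant. Obtain $P'$ from $P$ by replacing each capacity $n_X$ by some $n'_X\ge\max(2,n_X/c)$ and keeping at least a $1/c$ fraction of the colours of the root type. Then $\#P\le(\#P')^{O(1)}$.
\end{lemma}
\begin{proof}
Split the root colours into at most $\lceil c\rceil$ blocks, none larger than the set of root colours of $P'$. This splits a $P$-forest into boundedly many forests, so it suffices to count the forests that use a single block.

List the nodes in preorder, and cut the list greedily into intervals with at most $n'_X-1$ nodes of each type $X$. Every interval but the last has $n'_X-1\ge n_X/(2c)$ nodes of some type $X$. There are thus at most $2ct+1$ intervals. Add to each interval the proper ancestors of its first node, at most one per type. The resulting piece is closed under ancestors, so it is a $P'$-forest.

A piece meets the earlier pieces exactly in its added path, and this path lies in the preceding piece. The forest is therefore determined by the pieces, with at most two nodes marked in each. Since $n'_X<\#P'$ for all $X$, a piece has fewer than $t\cdot\#P'$ nodes, and the bound follows. \qed
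\end{proof}
We call such a $P'$ a \emph{shrinking} of $P$. The colours of non-root types must all be kept, as Example~\ref{ex:slot} will show.

\subsection{The Plans of an Allocation}

Fix $\I$ and $\N$, and let $w_0=100t$. For a data type $D$ put $N_D=w_0|\N|$, which exceeds the number of values in any snapshot that fits. A \emph{fork} is a pair of distinct references $p:A\to B$ and $f:A\to C$ with the same source; the three types need not be distinct. Let $w$ be the least integer $w\ge w_0$ such that
\begin{equation}
\label{eq:w}
\text{no fork has } N_A\ge w^5,\quad N_B\ge w^3\quad\text{and}\quad N_C\ge w^3 .
\end{equation}
We classify types and references as follows, breaking ties by a fixed order.
\begin{itemize}
\item An artifact type $A$ is \emph{large} if $N_A\ge w^5$, and \emph{small} otherwise. It is \emph{tiny} if $N_A<w_0$.
\item If a large type has references, its \emph{main} reference is one whose target $B$ maximizes $N_B$. The others are \emph{side} references. By (\ref{eq:w}), the target $C$ of a side reference has $N_C<w^3$. In particular it is a small artifact type.
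\item A type is \emph{named} if it is tiny or is the target of a side reference. Every unnamed type $X$ has $N_X\ge w_0$.
\item A \emph{link} is a main reference with an unnamed target. All other references of large types have named targets, and we call them \emph{colouring} references.
\end{itemize}
At most one link leaves each type. On every cycle of links, choose a type $Z$ that minimizes $N_Z$, and \emph{cut} the link leaving $Z$. The uncut links, read from child to parent, arrange the unnamed types into a forest.

For each unnamed type $R$, the plan $P_R$ consists of $R$ and its descendants, with capacities $N_X$. A colour of an artifact type consists of a local state and, for each of its colouring references with target $C$, an entry in $\{\mathrm{null},0,\dots,N_C-1\}$. A data type has one colour. If $R$ lies on a cycle with chosen type $Z$, the root colours of $P_R$ carry in addition a \emph{position} in $\{0,\dots,tN_Z\}$. Taking childless roots at any subset of the positions $1,\dots,N_Z$ shows that
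\begin{equation}
\label{eq:cycle}
 \#P_Z\ge2^{N_Z}.
\end{equation}
Finally, put
\[
 h=\log|\N|+w^5\log w+\sum_{R\text{ unnamed}}\log\#P_R .
\]
We will see that $h=\Theta(\log g(\N))$.

\subsection{Translating Snapshots}

\begin{lemma}
\label{lem:describe}
Every snapshot that fits $\N$ is determined up to isomorphism by a description of $O(h)$ bits. Hence $\log g(\N)=O(h)$.
\end{lemma}
\begin{proof}
Number the instances of each small type from $0$. The description has three parts.

\emph{Skeletons.} The skeleton of a cycle with chosen type $Z$ consists of the instances of $Z$ and all elements reached from them by links. It has at most $tN_Z$ elements. Each of its components is a rooted tree or a cycle of rooted trees, so a bracket word of $O(N_Z)$ bits records its types and links. By (\ref{eq:cycle}), this is $O(h)$. Give the skeleton elements the positions $1,2,\dots$ in the order of this word. Give all other elements of cycle types position $0$.

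\emph{Forest.} Take the elements of unnamed types with their links, and erase the links that leave skeleton elements. No instance of a cut link survives. Colour each element by its local state, the numbers of the targets of its colouring references, and its position. We obtain a forest $F$ whose trees with root type $R$ form a $P_R$-forest. For each $R$, record the index of this forest among all $P_R$-forests. This takes $O(h)$ bits.

\emph{Table.} Record the number of instances of each small type. For each such instance, record its local state and, if its type is unnamed, which node of $F$ it is. For each of its references, record null, the number of a named instance, or a node of $F$.

The three parts determine the snapshot. The table takes $O(w^5\log w)$ bits, apart from the addresses of at most $m=tw^5$ nodes of $F$. It remains to bound the cost of these addresses.

Let $\tau$ be the number of isomorphism classes of subtrees of $F$, where a subtree consists of a node and all its descendants. Subtrees rooted at distinct nodes of the same type $X$ are disjoint. Every set of classes with root type $X$ therefore gives a different $P_X$-forest, and so $\tau\le\sum_X\log\#P_X\le h$.

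Fix an ordered presentation of $F$, and regard its roots as siblings. By permuting isomorphic sibling subtrees from the top down, we may assume that, among isomorphic siblings, those containing an addressed node come first. An address is then a sequence of at most $t$ pairs, each made of a subtree class and a rank at most $m$. Since $\tau^m\le m!\,e^\tau$, all addresses together take $O(m\log m+\tau)=O(h)$ bits. \qed
\end{proof}

We next fix the indexing of forests, which will also be used in Section~\ref{sec:memory}. Given a plan, let $\T_X$ be the set of isomorphism classes of trees with root type $X$ that respect the capacities. Let $\M_X$ be the set of multisets over $\T_X$ that respect them jointly. Different child types have disjoint sets of descendant types, so
\begin{equation}
\label{eq:product}
 \T_X=\{\text{colours of }X\}\times\prod_{Y\text{ child of }X}\M_Y .
\end{equation}
Order $\T_X$ lexicographically, with the colour most significant. Order $\M_X$ by comparing the multiplicities of the greatest tree on which two multisets differ. For the root type, $\M_X$ is the set of $P$-forests. For every $X$ we have $|\T_X|\le|\M_X|\le\#P$, because a multiset can be placed below a path of ancestors. The \emph{weight} $\wt$ of a tree or multiset is the vector counting its nodes of each type.

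\begin{lemma}
\label{lem:decode}
Given $\N$, the following can be done in deterministic space $O(h)$: (i) computing an $O(h)$ bound on the length of descriptions; (ii) decoding a description into a snapshot that fits $\N$, or rejecting it as ill-formed; (iii) testing isomorphism of two such snapshots, each with boundedly many marked elements.
\end{lemma}
\begin{proof}
Snapshots and forests have size polynomial in $|\N|$, and are recomputed on demand. We use that isomorphism of coloured rooted trees is decidable in logarithmic space \cite{Lindell}.

(i) and (ii). By induction on the height of $X$, we compute $|\T_X|$ and $|\M_X|$ and decode indices into these sets. For $\T_X$ this is mixed-radix arithmetic on (\ref{eq:product}). Let $T_1<T_2<\cdots$ list $\T_X$, and let $\mathbf n$ be the vector of the $r\le t$ capacities. For $\mathbf v\le\mathbf n$, let $c(i,\mathbf v)$ count the multisets over $T_1,\dots,T_i$ of weight at most $\mathbf v$. This is the sum of the coefficients of the monomials $\mathbf x^{\mathbf u}$, $\mathbf u\le\mathbf v$, in
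\[
 \Pi_i(\mathbf x)=\prod_{l\le i}\ \sum_{j=0}^{n_X}\mathbf x^{\,j\cdot\wt(T_l)} .
\]
We extract coefficients as in \cite{Kane}. Let $q$ be a prime such that $q-1$ exceeds $c(i,\mathbf v)$, the capacities and the degree of $\Pi_i$. Then $c(i,\mathbf v)$ is the residue modulo $q$ of
\[
 (-1)^r\sum_{\mathbf u\le\mathbf v}\ \sum_{\mathbf x\in(\mathbb F_q^*)^r}\mathbf x^{-\mathbf u}\,\Pi_i(\mathbf x).
\]
Since $c(i,\mathbf n)\le(n_X+1)\,c(i-1,\mathbf n)$, we can compute the numbers $c(i,\mathbf n)$ in turn, each time finding a suitable $q=2^{O(h)}$. The last of them is $|\M_X|$, and it bounds every $c(i,\mathbf v)$. All these evaluations take space $O(h)$.

To decode an index into $\M_X$, go through the trees from greatest to least, keeping only the remaining index and the remaining capacity $\mathbf v$. The multiplicity of $T_i$ is found by subtracting $c(i-1,\mathbf v-j\cdot\wt(T_i))$ for $j=0,1,\dots$ as long as the index stays nonnegative. We thus obtain each $\#P_R$, which gives (i), and an ordered presentation of $F$. Bracket words and addresses are decoded in logarithmic space.

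(iii) Try all type-preserving bijections between the small instances, using $O(w^5\log w)$ bits. Check that the bijection preserves local states, marks, and references among small instances. Label each remaining element by its type, local state, marks, and references to and from small instances. Among the remaining elements only main references occur, so the out-degree is at most one. Two components are compared by tree isomorphism, after trying every way of cutting their cycles. It then suffices to count the components in each class. \qed
\end{proof}

\section{Slots as Memory}
\label{sec:memory}

In the models that we construct, the copies of $\I$ have empty lifecycles, and their local states are enumerated attributes. The controller runs a finite program with the following instructions:
\begin{itemize}
\item test a first-order condition, or assign a register;
\item \emph{pick} into a register an arbitrary element satisfying a condition, or a fresh value;
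\item create an instance with a given local state and with references taken from registers;
\item delete an instance to which only registers refer;
\item branch according to an external event.
\end{itemize}
Such a program is drawn in GSM in the manner of the Turing machine of \cite{SMTD}. Each instruction is an atomic stage, opened by a milestone of its predecessor, and tests are sentries. A pick is a task whose answer is checked by a sentry. After a wrong answer, the task is requested again by way of an idle stage. Wrong answers and irrelevant events only delay the program.

Throughout this section, an \emph{input copy} of $\I$ initially holds exactly $N_A$ instances of each type $A$, with null references. A \emph{routine} is a piece of program that always terminates, keeps every copy within $\N$, and leaves the input copy as it found it up to isomorphism. Its results must not depend on the picks.

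\subsection{Clocks}

A \emph{clock of period $T$} is a routine, working on its own copies and registers, that after initialization signals on exactly every $T$-th call. If one clock is called whenever another signals, the periods multiply. The next lemma is the classical simulation of tapes by counters \cite{FMR}.

\begin{lemma}
\label{lem:clock}
Let $c$ be a constant. Given a clock of period $T\ge2$, a controller can simulate a tape of at least $c\log T$ cells. There is a clock of period $\prod_A(N_A+1)$.
\end{lemma}
\begin{proof}
Chaining duplicates of the clock gives a period $T'$ equal to any fixed power of $T$. A clock of period $T'$ is a counter modulo $T'$: a call increments it, and the signal maintains a zero flag. To decrement, call a spare clock until it signals, incrementing after each of its $T'-1$ silent calls. Doubling and halving are then programmable with a spare counter. Two counters hold the two halves of the tape as stacks.

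For the second claim, duplicate the $N_A$ input instances by deleting them one at a time while creating an instance in each of two other copies, and then move one batch back. The other batch gives a clock of period $N_A+1$. A call moves one instance to a spare copy or, if none is left, moves all of them back and signals. \qed
\end{proof}
The controller thus has any fixed multiple of $\log|\N|$ cells. It uses them to compute $w$ and the plans, and to hold colours and weights. There are finitely many possible classifications of types and references, and the program has a branch for each.

\subsection{Storing Forests}

A \emph{bag} for a plan $P$ is a copy of $\I$, with some registers, that represents a $P$-forest, initially empty. It provides routines to add a node of given type and colour, as a root or below a given node, within the capacities; to read the colour of a node; to delete a childless node; and to pick a root, or a child of given type of a given node, or report that there is none. We allow one exception. A childless root of a data type exists only while a register holds it, and it is not found by a pick.

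If $w>w_0$, we need one more plan. Let $P_*$ have a single type, capacity $w^5$, and $w^6$ colours. Then
\begin{equation}
\label{eq:star}
 \#P_*\ \ge\ \binom{w^6}{w^5}\ \ge\ w^{w^5}.
\end{equation}

\begin{lemma}
\label{lem:bag}
Each $P_R$, and also $P_*$ if $w>w_0$, has a shrinking for which the controller can set up bags.
\end{lemma}
\begin{proof}
In this proof, references that are not mentioned are null.

\emph{Rulers.} Let $p:A\to B$ and $f:A\to C$ be a fork. A ruler numbers a set $U$ of at most $w^3$ elements of type $C$ without altering them. It uses four distinct \emph{anchors} $b_1,\dots,b_4$ of type $B$, held in registers. Suppose that the number of $u\in U$ has digits $d_1,d_2,d_3$ in base $w$. For $i=1,2,3$, the ruler contains $d_i+1$ instances of $A$ with $p=b_i$ and $f=u$. We call these instances \emph{notches}. We will ensure that no other instance of $A$ has $p$ equal to one of the anchors.

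The ruler is built one element of $U$ at a time, and membership in $U$ is then a first-order test. The number of $u$ is read by deleting its notches while counting them, and then recreating them. To find the element with a given number, inspect the elements of $U$ in turn, giving each a temporary notch with $p=b_4$ once it has been inspected. A ruler never has more than $4w^4$ notches.

\emph{The plan $P_*$.} By the minimality of $w$, some fork $(p,f)$ has $N_A\ge(w-1)^5\ge w^5/2$ and $N_B,N_C\ge(w-1)^3\ge w^3/2$. Let $s=\lfloor w^3/8\rfloor$. Create $s$ \emph{rows} of type $B$, $s$ \emph{columns} of type $C$, and four anchors of each of these two types, all distinct. Number the columns by a ruler for $(p,f)$ and the rows by a ruler for $(f,p)$. Rows and columns of a data type are kept in the snapshot by their notches.

A node is an instance of $A$ whose $p$ is a row and whose $f$ is a column. Its colour is the pair of their numbers. We allow $\lfloor w^5/8\rfloor$ nodes, which gives a shrinking of $P_*$. Rows, columns and anchors number $2s+8\le w^3/2$. All elements together number at most $w^5/8+8w^4+2s+8\le w^5/2$. The bag therefore fits even if some of $A,B,C$ coincide.

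\emph{The plans $P_R$.} We use the capacities $\lfloor N_X/4\rfloor$. The bag is first given a fixed scaffold.
\begin{enumerate}
\item Create all $N_C$ instances of every named type $C$. Those of tiny types are held in registers, which numbers them.
\item For every other named type $C$, choose a side reference $f:A\to C$, and let $p:A\to B$ be the main reference of $A$. Number all instances of $C$ by a ruler for $(p,f)$. Its anchors are existing instances if $B$ is named, and new elements otherwise. Since $N_B\ge N_C\ge w_0$, different rulers can be given different anchors.
\item If $R$ lies on a cycle with chosen type $Z$, create a \emph{chain} that winds $L=\lfloor N_Z/4\rfloor$ times around the cycle. It has $L$ new instances of each type of the cycle, each but the last linked to the next. A register holds its first element, so the controller can walk along it.
\end{enumerate}
A node of type $X$ is represented by a new element of type $X$. Its local state and its colouring references express its colour, by means of the numbering of named instances. If it has a parent, its link points to that parent. Two cases need an adjustment, and both concern only root colours.

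Suppose that the main reference of a type in the plan is a colouring reference, with target $B$. This type has no link, so it is $R$. We forbid this reference to point to anchors, and we number its permitted targets in their given order, skipping the anchors. There are at most $4t$ anchors, and $B$ contains some only if $N_B\ge w_0$. At least half of the root colours remain, and their number is the same in every bag. Now only notches have an anchor as the target of their main reference, as the rulers require.

Suppose instead that $R$ lies on a cycle. We keep the positions $1,\dots,L$, a constant fraction of the original ones. A root at position $j$ links to the $j$-th chain element of the appropriate type. In all other cases the link of a root, if it has one, is null.

We have obtained a shrinking of $P_R$. The children of a node are the instances that link to it, since no element of the scaffold refers to a node. If $R$ is not on a cycle, the roots are the elements of type $R$ that are neither anchors nor notches, which is a first-order condition. If $R$ is on a cycle, they are the instances of $R$ that link to a chain element without being its predecessor on the chain. A walk along the chain finds them and reads their positions. This gives all the routines of a bag.

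Finally, a named type $C$ has exactly $N_C$ instances. An unnamed artifact type $X$ has at most $N_X/4$ nodes, $N_X/4$ chain elements, and $4t\le N_X/4$ anchors. It has notches only if it is large, and then at most $4tw^4\le N_X/4$ of them. The bag thus fits $\N$. \qed
\end{proof}

\begin{lemma}
\label{lem:odometer}
Let $P$ be one of the shrinkings of Lemma~\ref{lem:bag}, with root type $R$. Boundedly many bags for $P$ yield a clock of period at least $\#P/(n_R+1)$.
\end{lemma}
\begin{proof}
A spare bag can hold a member of any $\T_X$ or $\M_X$, below a path of dummy ancestors held in registers. We define routines by induction on the height of $X$. The recursion has bounded depth, so boundedly many bags and registers suffice.

\emph{Moving.} To move a tree, add a node with the colour of its root at the destination. Then pick and move the subtrees of its children until none is left, and delete the old root. Moving to no destination erases the tree. Moving to two destinations, and then moving one result back, copies it. A multiset is scanned by moving its trees one at a time to a spare bag and back. Weights are counted along the way.

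\emph{Comparing.} Trees are compared componentwise, following (\ref{eq:product}). A greatest tree of a multiset is found by a scan that keeps a copy of the best tree so far. Two multisets are compared by copying them and repeatedly removing a greatest tree from each. The first difference decides, and a multiset that runs out first is the smaller.

\emph{Advancing.} To advance an object is to replace it by its successor or, if it is the greatest, to replace it by the least object and signal. A tree is advanced componentwise, with carries. Its colour changes only when all its multisets of children have just become empty, and then the root is simply replaced.

For $M\in\M_X$, let $M_{\ge T}$ be $M$ without the trees smaller than $T$. To advance $M$, let $T$ run through $\T_X$ in increasing order in a spare bag. Stop at the first $T$ for which $M_{\ge T}+T$ respects the capacities, and replace $M$ by this multiset. If there is no such $T$, erase $M$ and signal.

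This yields the successor. Indeed, the multisets $M_{\ge T}+T$ are greater than $M$ and increase with $T$. Conversely, let $M'>M$ belong to $\M_X$, and let $T$ be the greatest tree on which they differ. Then $M'$ contains $M_{\ge T}+T$, which therefore respects the capacities and is at most $M'$.

All these routines terminate, and their results up to isomorphism do not depend on the picks. Advancing a member of $\M_R$ is thus a clock of period $\#P$. If $R$ is a data type, we skip the unique childless tree when running through $\T_R$. This divides the period by at most $n_R+1$. \qed
\end{proof}

\begin{theorem}
\label{thm:memory}
For every $\I$ we have $h=\Theta(\log g(\N))$. For every constant $c$, there is a controller over $\I$ that, for all $\N$, simulates a tape of at least $c\log g(\N)$ cells when its input copy holds $\N$, keeping every copy within $\N$.
\end{theorem}
\begin{proof}
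Chain the clock of Lemma~\ref{lem:clock} with all the clocks of Lemma~\ref{lem:odometer}, and let $T>|\N|$ be the resulting period. Each shrinking $P'$ has $\log\#P'=O(\log T)$. By Lemma~\ref{lem:shrink}, the same holds for each $P_R$ and for $P_*$. The term $w^5\log w$ is constant if $w=w_0$, and is at most $\log\#P_*$ otherwise, by (\ref{eq:star}). Hence $h=O(\log T)$.

The snapshots at $T$ consecutive calls of a clock are pairwise non-isomorphic, because isomorphic snapshots signal after the same number of further calls. By (\ref{eq:copies}), $\log T=O(\log g(\N))$. Lemma~\ref{lem:describe} gives $\log g(\N)=O(h)$, so the three quantities have the same order. Lemma~\ref{lem:clock} supplies the tape. \qed
\end{proof}

\section{Characterizing Slot Spectra}
\label{sec:spectra}

By Lemma~\ref{lem:decode} and Theorem~\ref{thm:memory}, $g(\N)$ is computable in space $O(\log g(\N))$, by counting descriptions up to isomorphism. Two classical results therefore apply to this space bound. Nondeterministic space $O(\log g)$ is closed under complement \cite{Imm,Sze}, and alternating space $O(\log g)$ equals deterministic time $g^{O(1)}$ \cite{CKS}.

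\begin{theorem}
\label{thm:spectra}
Let $\I$ be an information model as in Section~\ref{sec:gsm}, and let $S$ be a set of allocations.
\begin{enumerate}
\item[(a)] $S$ is the slot spectrum of a model over $\I$ and a $\mulp$ property if and only if $S$ is decidable in deterministic time $g(\N)^{O(1)}$. One fixed propositional formula suffices for all such $S$.
\item[(b)] $S$ is the slot spectrum of a model over $\I$ and a CTL property if and only if $S$ is decidable in nondeterministic space $O(\log g(\N))$. The formula $\AG\EF\mathit{done}$ suffices, and the model can be chosen to satisfy it when no bound is imposed.
\end{enumerate}
\end{theorem}
\begin{proof}
($\Rightarrow$) Apply Lemmas~\ref{lem:describe} and~\ref{lem:decode} and Theorem~\ref{thm:memory} to the entire information model of $\G$. By (\ref{eq:copies}), its descriptions have $O(\log g(\N))$ bits. Join one description to another if some B-step takes the first snapshot to a snapshot isomorphic to the second. Each entry of a payload is either a present element or, up to renaming, one of boundedly many absent ones. Edges are thus decidable in space $O(\log g(\N))$. The resulting graph is bisimilar to $\Upsilon_\G[\N]$ with respect to closed queries. A fixed CTL formula is evaluated on it by boundedly many nested reachability tests and complementations. This proves the direction for (b).

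For (a), rename bound variables apart and evaluate the formula on pairs made of a snapshot and a valuation of its individual variables. It becomes a propositional $\mu$-calculus formula, with one modality for B-steps and one for reassigning each variable. Renamings act as automorphisms on this system of pairs, so we may pass to their orbits. An orbit is given by a description and, for each variable, a present element or one of boundedly many absent ones. By Lemma~\ref{lem:decode}, the quotient can be built in time $g(\N)^{O(1)}$. A fixed formula is evaluated on it in polynomial time.

($\Leftarrow$) The controller cannot read $\N$, so it guesses it. Starting with empty copies, it creates in the input copy one instance of each artifact type, and then further instances until an event tells it to stop. The input copy now holds some allocation $\N'\le\N$, and every such $\N'$ is possible. The tape of Theorem~\ref{thm:memory} for $\N'$ never has to wait for a slot.

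A \emph{probe} is a stage that attempts, concurrently for every artifact type, to create one more instance in the input copy. As soon as one attempt succeeds, the milestone $\mathit{done}$ is achieved for good. A probe can succeed if and only if $\N'\ne\N$.

For (b), take a nondeterministic machine that accepts the complement of $S$ in space $O(\log g)$. After the guess, the controller simulates it on $\N'$. Until the machine accepts, an external event can at any time end the process and achieve $\mathit{done}$. On acceptance this option is withdrawn and a probe is opened. A snapshot from which $\mathit{done}$ is unreachable is therefore reachable exactly when the machine accepts $\N$ itself. The spectrum of $\AG\EF\mathit{done}$ is thus $S$. Without a bound, every probe can succeed and the property holds.

For (a), take an alternating machine with binary branching that decides $S$ in space $O(\log g)$. After the guess, the controller waits in a stage $\mathit{ready}$. From there, one event opens a probe and another starts the simulation on $\N'$. At a universal configuration it waits in a stage $\mathit{univ}$, from which two events lead in one B-step to stages $\mathit{left}$ and $\mathit{right}$. Acceptance achieves $\mathit{acc}$, and only the probe achieves $\mathit{done}$. Let
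\[
\begin{aligned}
 \mathit{Win}=\mu Z.\ \mathit{acc}&\vee(\neg\mathit{univ}\wedge\langle-\rangle Z)\\
 &\vee\big(\mathit{univ}\wedge\langle-\rangle(\mathit{left}\wedge Z)\wedge\langle-\rangle(\mathit{right}\wedge Z)\big).
\end{aligned}
\]
Between two branchings of the machine, the controller runs routines whose results do not depend on the picks. Hence $\mathit{Win}$ holds at $\mathit{ready}$ exactly when $\N'\in S$. The spectrum of $\EF(\mathit{ready}\wedge\neg\EF\mathit{done}\wedge\mathit{Win})$ is therefore $S$. \qed
\end{proof}

Already for one artifact type without references, (b) gives a model that can always complete when unbounded, and whose bounded version has this property exactly when the number of slots is prime. So the verdicts need not stabilize as slots are added. Part (a) also gives a lower bound for individual allocations, with no complexity assumption.

\begin{corollary}
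\label{cor:optimal}
For every $\I$, there are a model over $\I$ and a propositional $\mu$-calculus property such that every deterministic Turing machine deciding their slot spectrum takes more than $g(\N)$ steps on all but finitely many $\N$.
\end{corollary}
\begin{proof}
We use the classical cancellation argument \cite{Blum}. List the allocations as $\N_1,\N_2,\dots$ by increasing $g$, breaking ties lexicographically. Since $|\N|<g(\N)$, we have $j\le g(\N_j)^t$. The first $j$ entries can be found in time $g(\N_j)^{O(1)}$, by running the algorithm for $g$ with a polynomial timeout on all $\N$ with $|\N|<g(\N_j)$.

At stage $j$, take the least uncancelled $i\le j$ such that machine $i$ halts on $\N_j$ within $g(\N_j)$ steps. Cancel $i$, and put $\N_j$ in $S$ exactly when machine $i$ rejects it. If there is no such $i$, leave $\N_j$ out. Replaying the stages decides $S$ in time $g^{O(1)}$, so $S$ is a slot spectrum. A machine that halts within $g(\N)$ steps infinitely often is eventually cancelled, and so does not decide $S$. \qed
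\end{proof}

\subsubsection{Uniform Allocations.}
When all types have the same number of slots, the cost depends on a few features of the \emph{reference graph}, which has the types as vertices and the references as arcs. The sublinear rates below are known from the growth of $\omega$-categorical structures \cite{Braunfeld}. We include the short estimates that we need.

\begin{theorem}
\label{thm:uniform}
Let every artifact type have $N$ slots, with $N\to\infty$. If $\I$ has a fork, then $\log g=\Theta(N\log N)$. If it has no fork but its reference graph has a cycle, then $\log g=\Theta(N)$. Otherwise, let $d$ be the largest number of types on a directed path. For $d\ge2$, let $k$ be the maximum of $\sum_{A\to B}|Q_A|$ over the types $B$ that come second on a path with $d$ types. Then
\[
 \log g=\begin{cases}
 \Theta(\log N) & \text{if } d=1,\\
 \Theta\big(N^{k/(k+1)}\big) & \text{if } d=2,\\
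 \Theta\big(N/(\log^{(d-2)}N)^{1/k}\big) & \text{if } d\ge3 .
 \end{cases}
\]
\end{theorem}
\begin{proof}
Any snapshot can be written with $O(N\log N)$ bits. A fork forces $w^5>N$, so the first claim follows from Theorem~\ref{thm:memory}. Without forks, a snapshot has out-degree at most one, and a bracket word of $O(N)$ bits describes it. For large $N$ all references are then links, and (\ref{eq:cycle}) gives the second claim.

In the remaining case the reference graph is a forest. Let $a_X(n)$ count the trees with root type $X$ and at most $n$ nodes. Let $b_X(n)$ count the multisets of such trees with at most $n$ nodes in total. Discarding childless data roots gives $g\ge b_X(N)/(N+1)$, and clearly $g\le\prod_X b_X(tN)$. It thus suffices to estimate $b_X$, by induction on the height of $X$. For a leaf type, $\log b_X(n)=\Theta(\log n)$.

Suppose that the children of $X$ are leaves with $k\ge1$ local states in total, so that $a_X(n)=\Theta(n^k)$. For a small constant $\varepsilon$, every set of trees of size at most $\varepsilon n^{1/(k+1)}$ has total size at most $n$. Hence $\log b_X(n)=\Omega(n^{k/(k+1)})$. Conversely, for $y>0$ we have $\sum_Te^{-y|T|}=\int_0^\infty ye^{-yu}a_X(u)\,du=O(y^{-k})$, where $T$ ranges over all trees with root type $X$. For $z>0$ it follows that
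\[
 \ln b_X(n)\le zn+\sum_{j\ge1}\frac1j\sum_Te^{-jz|T|}=zn+O(z^{-k}).
\]
Taking $z=n^{-1/(k+1)}$ gives the matching bound.

At greater heights, $a_X(n)$ lies between $\max_Yb_Y(n-1)$ and $O(\prod_Yb_Y(n))$, where $Y$ ranges over the children of $X$. By induction, $\log a_X(n)=\Theta(n/\lambda(n))$, where $\lambda(n)$ is $n^{1/(k+1)}$ or $(\log^{(j)}n)^{1/k}$. The dominant child is one of greatest height and, among these, of greatest $k$. Let $\ell_-$ be greatest with $a_X(\ell_-)\le\sqrt n$, and let $\ell_+$ be least with $a_X(\ell_+)\ge n^2$. Both satisfy $\ell/\lambda(\ell)=\Theta(\log n)$.

Choosing $\lfloor n/\ell_+\rfloor$ distinct trees of size at most $\ell_+$ gives
\[
 \log b_X(n)\ge\lfloor n/\ell_+\rfloor\log n=\Omega(n/\lambda(\ell_+)).
\]
For the upper bound, record the multiplicities of the trees of size at most $\ell_-$, using $O(\sqrt n\log n)$ bits. Then list the larger trees. One of size $u$ takes $O(u/\lambda(u))$ bits, so together they take $O(n/\lambda(\ell_-))$ bits. Finally, $\lambda(\ell_\pm)$ has order $(\log n)^{1/k}$ for the first form of $\lambda$, and $(\log^{(j+1)}n)^{1/k}$ for the second. This completes the induction. \qed
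\end{proof}

\begin{example}
\label{ex:slot}
By Theorem~\ref{thm:spectra} and Corollary~\ref{cor:optimal}, verification over the information model of Example~\ref{ex:orders} costs $2^{\Theta(\sqrt N)}$ in the worst case. If orders also refer to customers, it costs $2^{\Theta(N/\log N)}$. If customers in turn refer to regions, it costs $2^{\Theta(N/\log\log N)}$. If items carry an uninterpreted product code, as in the running example of \cite{SMTD}, there is a fork and the cost is $2^{\Theta(N\log N)}$.

Return to Example~\ref{ex:orders}. One Boolean flag on items raises $\log g$ from $\Theta(\sqrt N)$ to $\Theta(N^{2/3})$. Alternatively, let items also refer to an artifact type \emph{Warehouse} with a fixed number $q$ of slots. Up to a constant factor in $g$, this reference acts as $q+1$ local states, so $\log g=\Theta(N^{(q+1)/(q+2)})$. Each additional warehouse slot thus makes verification superpolynomially harder.
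\end{example}

\section{Discussion and Related Work}

We have shown that one quantity, the number of non-isomorphic snapshots, governs both the cost of an allocation and the ways in which a verdict can depend on it. Exploring one state per isomorphism class is the idea of symmetry reduction \cite{ES}. Corollary~\ref{cor:optimal} shows that no method improves on it by more than a polynomial in the worst case, whatever the information model and the proportions of the allocation.

The closest work is \cite{SMTD}, from which we take slots and the waiting rule. Finite abstractions for state-bounded systems are developed in \cite{DCDS,BLP,CDMP}, and our passage to orbits is the genericity argument used there. In \cite{DLP}, verification of bounded action theories is shown to be \textsc{ExpTime}-complete, also by simulating alternating machines. Those results concern a formalism as a whole, whereas our bounds match for each information model and almost every allocation. Cardinality bounds are used to obtain decidability in \cite{CMET}. The shape of the foreign-key graph affects the complexity bounds of \cite{DLV}, where the database is read-only and its size is not a parameter.

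The term spectrum comes from first-order logic, where spectra are the sets in nondeterministic exponential time \cite{JS}. Their dependence on the vocabulary or on the shape of the models is studied in \cite{DFL,DK}. The memory available in a collection of finite-state objects has been studied for population protocols. Agents with unique identifiers provide nondeterministic space $n\log n$ \cite{GR}, and shared, consecutively ordered identifiers give a hierarchy below that \cite{BCR}. In our setting no order is given, and the controller must build one from references and multiplicities. The sublinear rates of Theorem~\ref{thm:uniform} appear in \cite{Braunfeld} as orbit counts. What we add is that they are also amounts of usable memory, and hence exact exponents of verification.

Our results fix the model and the property and vary only the allocation. The lower bounds use several copies of the information model, and so they determine the cost only up to a polynomial. We have not treated ordered or arithmetic data, mandatory references, or key constraints. It remains open for which integrity constraints Theorem~\ref{thm:memory} continues to hold when $g$ counts only the legal snapshots.

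\end{document}
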